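# Making Counts Count: One Adjustment for Every Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the class distribution of a test set is known, a probabilistic classifier can be adjusted to agree with it. Existing guarantees say that adjustment does no harm, and they call for a different procedure for each loss. We compare adjustment with the best possible use of this information, which is exact conditioning on the class counts. Suppose that a $k$-class classifier was Bayes-optimal before a prior probability shift, a covariate shift, or both. We prove that its multiplicative adjustment is within $(k-1)(k+2)$ of the exact posterior in $\ell_1$ distance, *summed over the whole test set*. This one procedure is therefore optimal for all bounded losses at once, up to a total that does not grow with the number of instances. The order $k^2$ is sharp. We then prove a bound of the same kind for arbitrary integer counts, such as class distributions in overlapping subgroups. This yields a Gibbs conditioning principle at the optimal rate for independent bounded lattice variables, without identical distributions or any nondegeneracy condition.

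## 1 Introduction

The owner of a deployed classifier seldom sees individual labels, but often learns totals. A health authority publishes how many patients had each diagnosis, an election reveals how many voters chose each party, and a census tabulates occupation by region and by age. If the data have shifted since training, the predictions will disagree with such totals, and the totals may be the only evidence available for correcting them.

Kull and Flach [17] proposed additive and multiplicative *adjustment*, which make the average prediction equal to a known class distribution. The former never increases Brier score and the latter never increases log-loss. Heiser, Allikivi and Kull [16] extended this to a family of procedures, bounded general adjustment (BGA), with one member for each Bregman divergence. They concluded that the procedure should be matched to the loss.

These guarantees compare the adjusted classifier with the unadjusted one. They leave three questions: (1) how close adjustment comes to the *best* prediction that can be made from the totals; (2) whether each loss really needs its own procedure, given that the users of a classifier may have different and unknown costs; (3) what happens when several overlapping totals are known.

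The best prediction is the posterior probability of each label given the totals. It is optimal for every proper loss, but it couples all $n$ instances, whereas adjustment only matches the totals on average. The standard entropy argument typically bounds the summed distance between the two by order $\sqrt{n\log n}$. Finer expansions need regularity, which a classifier with near-certain predictions and rare classes may lack. We show that the summed distance is always bounded by a constant.

We make five contributions. (1) For known class counts, we show that the exact posterior lies entrywise below a rescaling of the true class probabilities whose total mass is larger by exactly $k-1$. (2) We deduce that, under the standard kinds of shift, multiplicative adjustment has total regret at most $(k-1)(k+2)$ for every proper loss with values in $[0,1]$, and at most $k-1$ for Brier score and log-loss. (3) We show that it is the only procedure with sublinear regret among those unaffected by duplicating the dataset. (4) For arbitrary integer counts, we prove a bound independent of $n$ and of the predictions, and we extend it to the joint distribution of a random batch of labels. (5) We give lower bounds, including one of order $k^2$ for class counts.

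Section 2 describes the setting and earlier work. Section 3 states the theorems, and Section 4 gives examples that mark their limits. Section 5 concludes. The theorems are proved in the Supplemental Material.

## 2 Background and Related Work

### 2.1 Dataset Shift and Known Counts

We consider $n$ test instances and $k$ classes, and condition throughout on the features of all instances. The labels $Y_1,\dots,Y_n$ are independent, with unknown true probabilities $q_{ij}=\mathbb P(Y_i=j)$. The classifier outputs a matrix $p$. Both matrices have nonnegative rows that sum to $1$, and we assume that they have the same zero entries.

**Definition 1 (Known Counts).** Let $z_{ij}\in\mathbb Z^d$ be a known vector, the *contribution* of instance $i$ if its label is $j$. We observe the value $b$ of the total $S=\sum_i z_{iY_i}$, where $\mathbb P(S=b)>0$. In the case of *class counts*, $z_{ij}$ is the unit vector $e_j$, and $\pi=b/n$ is the class distribution of the test set.

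Class counts are the information assumed in [16]. If class counts are known in several subgroups, then $z_{ij}$ has one $0/1$ coordinate for each pair of a subgroup and a class.

**Definition 2 (Rescaling and Misfit).** Consider all representations
$$q_{ij}=p_{ij}\exp\big(u_i+\langle\theta,z_{ij}\rangle+\xi_{ij}\big)$$
with $u\in\mathbb R^n$, $\theta\in\mathbb R^d$ and $\xi\in\mathbb R^{n\times k}$. We call $q$ a *rescaling* of $p$ if one of them has $\xi=0$. The *misfit* $\eta$ is the infimum of $\big(\frac1n\sum_i\max_j\xi_{ij}^2\big)^{1/2}$ over all of them.

Suppose that $p$ is the Bayes-optimal output before the shift, and that the shift multiplies the joint density of features and label by a function of the features and a positive function of the label. This *factorizable joint shift* [26] covers covariate shift, prior probability shift and their combinations. For class counts it makes $q$ a rescaling of $p$, so $\eta=0$ however large the shift is. For pure prior probability shift the usual correction is the prior probability adjuster (PPA), which multiplies each prediction by the ratio of new to old class proportions and renormalises [24].

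### 2.2 Proper Losses, Adjustment and Regret

A loss $\ell(a,j)$ is *proper* if, for every probability vector $c$, the expected loss $\sum_jc_j\ell(a,j)$ is minimised at $a=c$. Brier score and log-loss are proper. Any finite table of decision costs also defines a proper loss, namely the cost of the decision that is optimal under the prediction, with a fixed rule for ties.

We write $a_i$ for row $i$ of a matrix $a$. Matrix norms are entrywise and not normalised, so $\|a\|_1=\sum_{i,j}|a_{ij}|$. Logarithms are natural.

**Definition 3 (Multiplicative Adjustment).** Let $Q_b$ be the set of nonnegative matrices $a$ whose rows sum to $1$ and which satisfy $\sum_{i,j}a_{ij}z_{ij}=b$. Its members are called *adjusted*. Multiplicative adjustment is
$$\alpha_*(p,b)=\operatorname*{arg\,min}_{a\in Q_b}\ \sum_i\mathrm{KL}(a_i\,\|\,p_i).$$

For class counts this is the BGA for log-loss. When $p$ and $b$ are positive, it multiplies the columns of $p$ by suitable weights and renormalises the rows [16], which is also known as Sinkhorn scaling. The other BGA procedures use other Bregman divergences in place of KL.

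**Definition 4 (Exact Posterior and Regret).** The *exact posterior* is $m_{ij}=\mathbb P(Y_i=j\mid S=b)$. The *regret* of predictions $a$ is
$$\mathrm{Reg}_\ell(a)=\sum_{i,j}m_{ij}\big(\ell(a_i,j)-\ell(m_i,j)\big).$$

No method has smaller conditional expected loss than $m$, even if it is given $q$ and $\ell$. Regret is a sum over instances, so a constant bound means an excess loss of $O(1/n)$ per instance.

### 2.3 Conditioning and Maximum Entropy

The statement that conditioning on a sum resembles a KL projection is called the Gibbs conditioning principle. Classical versions concern identically distributed variables [7, 27]. Diaconis and Freedman [8, 9] obtained the sharp total variation rate $r/n$ for $r$ out of $n$ variables, for finite alphabets with a known histogram and for regular exponential families. Results for non-identical distributions use Edgeworth expansions [23], log-concavity [4], or conditions on the margins of a random matrix [20].

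Csiszár's entropy argument [7] needs no such conditions. With $s=\alpha_*(q,b)$ it gives $\|m-s\|_1\le\sqrt{2n\log(1/P)}$, where $P$ is the probability of the observed total under $s$. The factor $\sqrt n$ comes from Pinsker's inequality and would remain even if the logarithm were removed.

The closest result to ours concerns two classes. There the conditioned labels form a rejective sample, and Hájek [13] showed that $m_{ij}/s_{ij}=1+O(1/\sigma^2)$ as the variance $\sigma^2$ of the class count under $s$ grows. Theorem 2(c) extends this to any $k$, with an explicit constant.

In compound decision theory, $m$ yields the best permutation-invariant rule. It is usually compared with the best rule that treats instances separately, which corresponds to PPA [15]. Under conditions on the model, the total gap is $O(\sqrt n)$ for bounded losses [14] and can be $O(1)$ for squared error [12, 19]. Those results also cover infinite parameter sets, which ours do not. Optimal transport has been used to adapt hard predictions to a class distribution, with guarantees relative to the instance-wise Bayes classifier [25].

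Finally, proximity theorems bound the distance between the optima of an integer program and of its linear relaxation [5, 10]. Theorem 5(a) is a counterpart for means in place of optima, and it borrows the decomposition into circuits from that literature.

## 3 Optimal Adjustment

Throughout this section, $s=\alpha_*(q,b)$ is the adjustment of the true probabilities. If $\eta=0$, then $s=\alpha_*(p,b)$, so $s$ can be computed without knowing the shift. We treat class counts first, since they allow a shorter argument and a bound of the optimal order.

### 3.1 Known Class Distribution

The exact posterior is generally not a rescaling of $q$, but it is very close to one.

**Theorem 1.** *Suppose that the class counts $b_1,\dots,b_k\ge1$ are known and that $q$ has positive entries. For every class $h$ there are positive numbers $u_i$ and $w_j$ such that $t_{ij}=u_iq_{ij}w_j$ satisfies*
$$t_{ij}\ge m_{ij}\ \text{ for all } i,j,\qquad\sum_it_{ij}=\begin{cases}b_j+1,&j\ne h,\\ b_h,&j=h.\end{cases}$$

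The entry $t_{ij}$ is the probability that instance $i$ has class $j$ after one unit of count has been moved from class $h$ to class $j$. Each column is conditioned on a different event, yet together the columns form a single row and column scaling of $q$. Comparing this scaling with $s$ gives our first main result.

**Theorem 2.** *For known class counts, every $n$ and every $q$, the following hold.*

*(a)* $\|m-s\|_1\le(k-1)(k+2)$.

*(b)* $\sum_i\mathrm{KL}(m_i\,\|\,s_i)\le k-1$.

*(c) Write $s_{iJ}=\sum_{j\in J}s_{ij}$, and let $\sigma^2$ be the minimum of $\sum_is_{iJ}(1-s_{iJ})$ over nonempty proper sets $J$ of classes. If $\kappa=k(k-1)/(2\sigma^2)<1$, then for all $i,j$,*
$$(1-\kappa)s_{ij}\le m_{ij}\le s_{ij}/(1-\kappa).$$

Parts (a) and (b) hold on every dataset and for every possible count vector, including very unlikely ones. They translate into a guarantee for all losses.

**Theorem 3.** *For known class counts and every proper loss $\ell$ with values in $[0,1]$,*
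$$\mathrm{Reg}_\ell\big(\alpha_*(p,b)\big)\le(k-1)(k+2)+n\eta.$$
*If $\eta=0$, then the regret is at most $k-1$ for Brier score and for log-loss.*

For example, take ten classes and $\eta=0$. Multiplicative adjustment then makes at most 108 more expected errors than the best possible method, whether the test set has a thousand instances or a billion.

Call a procedure *size-free* if repeating every instance $R$ times, and multiplying the counts by $R$, merely repeats its predictions. PPA and additive adjustment are size-free. So is every BGA, because its objective has a unique minimiser and is symmetric in the copies. Among size-free procedures, multiplicative adjustment is the only one with sublinear regret.

**Theorem 4.** *Let $\beta$ be a size-free procedure, and suppose that $D=\|\beta(p,b)-\alpha_*(p,b)\|_2>0$ for some $p$ and class counts $b$. Let $q$ be any rescaling of $p$. When this dataset is repeated $R\ge(k-1)/D^2$ times, the Brier regret of $\beta$ is at least $\big(D\sqrt R-\sqrt{k-1}\big)^2$.*

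Thus the BGA for Brier score can lose a constant per instance even when judged by Brier score. Matching the procedure to the loss, as in [16], protects against arbitrary shift. Under the standard shifts it is unnecessary and can be costly.

### 3.2 Arbitrary Counts

General counts have arithmetic structure that class counts lack. A parity constraint, for instance, can force a label that $s$ regards as almost impossible. We show that the total effect of such constraints is still bounded, in terms of the ways in which label changes can cancel.

**Definition 5 (Differences and Circuits).** Let $\mathcal D$ be the set of nonzero vectors of the form $z_{ij}-z_{ij'}$, and let $M=|\mathcal D|$. A *circuit* is a nonzero vector $g\in\mathbb Z_{\ge0}^{\mathcal D}$ with coprime entries, such that $\sum_vg_vv=0$ and the support of $g$ is a minimal linearly dependent set. Let $G$ be the largest *length* $\sum_vg_v$ of a circuit.

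We assume that $\mathcal D$ is nonempty, since otherwise the counts carry no information. As $\mathcal D=-\mathcal D$, we have $M,G\ge2$. The next theorem is our second main result.

**Theorem 5.** *For arbitrary known counts, every $n$ and every $q$, the following hold.*

*(a) We have $\|m-s\|_1\le360M^2G^4$. Every proper loss with values in $[0,1]$ satisfies*
$$\mathrm{Reg}_\ell\big(\alpha_*(p,b)\big)\le360M^2G^4+n\eta.$$

*(b) Let $B$ contain each instance independently with probability $\delta\in[0,1]$. Let $\mu_B$ be the joint law of the labels in $B$ given $S=b$. Then*
$$\mathbb E_B\ \mathrm{TV}\Big(\mu_B,\ \bigotimes_{i\in B}s_i\Big)\le200M^2G^4\,\delta.$$

If the vectors in $\mathcal D$ have entries of absolute value at most $\Delta$, then $M\le(2\Delta+1)^d$. Cramer's rule and Hadamard's inequality give $G\le(d+1)(\Delta\sqrt d)^d$. Both constants are therefore $(2d\Delta)^{O(d)}$. They are also polynomial in $d$ and the largest subdeterminant of the matrix with columns $\mathcal D$: for $G$ this is Cramer's rule, and for $M$ it is the main result of [18].

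Part (b) covers losses that are not sums over instances, such as F-measure or AUC on a random batch. It also gives the Diaconis–Freedman rate for arbitrary independent lattice variables of bounded range. It assumes no lower bound on a variance or a probability, and no aperiodicity.

### 3.3 Implementation

Multiplicative adjustment is found by minimising the convex function
$$\sum_i\log\sum_jp_{ij}e^{\langle\theta,z_{ij}\rangle}-\langle\theta,b\rangle$$
of $d$ variables, passing to a limit if the infimum is not attained. In contrast, the usual dynamic program for $m$ runs over all partial totals. For $k=n$ classes with one instance each, the entries of $m$ are ratios of permanents.

## 4 Examples

### 4.1 Size of the Constants

**Order $k^2$ is necessary for class counts.** Let $L$ be a positive multiple of $4$. Take the $k=2L+1$ classes $0,1,\dots,L$ and $1',\dots,L'$. For each $l=1,\dots,L$, include:

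- a pair of instances, the first with probabilities $\frac34,\frac14$ for classes $l',0$, and the second with probabilities $\frac14,\frac34$ for classes $l',L$;
- $2R$ *link* instances, each with probability $\frac12$ for classes $l-1$ and $l$.

Let $p=q$ be this matrix and let $b$ be its vector of column sums. These sums are integers, and $s=p$.

Exactly one instance has label $l'$. So pair $l$ is labelled $(l',L)$ or $(0,l')$, with weights in the ratio $9:1$. If $W$ pairs are of the first kind, the counts force exactly $R+W-3L/4$ instances of link $l$ to have label $l-1$. Hence
$$\mathbb P(W=w\mid S=b)\ \propto\ \binom Lw9^w\binom{2R}{R+w-3L/4}^{L}.$$
As $R\to\infty$, this tends to the binomial law with parameters $L$ and $0.9$.

Use the 0–1 loss, with ties going to the higher class. On link $l$, the adjusted classifier chooses $l$, while for large $R$ the exact posterior chooses $l-1$. The regret on the links is $2L\big(\mathbb E[W\mid S=b]-3L/4\big)$, which tends to $0.3L^2$. For large $R$ it exceeds $(k-1)^2/14$. Other values of $k$ are handled by adding unused classes. So Theorems 2(a) and 3 have the right order in $k$.

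**Dependence on $G$ is necessary for general counts.** Given a circuit of length $G$, list its vectors $v_1,\dots,v_G$ with multiplicity. Let instance $i$ be positive with probability $\frac13$, contributing $v_i$ if positive and $0$ otherwise. For $b=0$ we have $s=q$.

The only sub-lists of a circuit that sum to zero are the empty and the full list. Each instance is therefore positive with posterior probability $1/(1+2^G)\le\frac15$, and $\|m-s\|_1\ge G/4$. With cost $0.3$ for a false alarm and $0.7$ for a miss, the regret is at least $G/10$.

The vectors $e_1,\ e_2-\Delta e_1,\ \dots,\ e_d-\Delta e_{d-1},\ -\Delta e_d$ form a circuit with multiplicities $\Delta^d,\dots,\Delta,1$. Thus exponential dependence on $d$ cannot be avoided in Theorem 5.

### 4.2 Role of the Assumptions

**PPA has regret of order $\sqrt n$.** Take two equally likely classes and a test set with $n/2$ instances of each. Let the feature reveal the label with probability $\frac12$ and be blank otherwise. The numbers $N_1,N_2$ of blanks in the two classes are independent binomial variables, and they can be deduced from the features and the counts.

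PPA makes the same fixed decision on every blank, and so makes $\mathbb E(N_1+N_2)/2$ errors in expectation. The exact posterior makes $\mathbb E\min(N_1,N_2)$ errors. The difference is $\mathbb E|N_1-N_2|/2$, which has order $\sqrt n$. Multiplicative adjustment has zero regret here.

**Under arbitrary shift no adjustment is safe for all losses.** Let two instances have predicted positive probabilities $0.2$ and $0.4$, and let exactly one be positive. Adjusted predictions satisfy $a_1+a_2=1$. If $a_1>0.2$, choose costs whose decision threshold lies strictly between $0.2$ and $\min(a_1,0.4)$. When the second instance is the positive one, adjustment introduces an error. If $a_1\le0.2$, choose the threshold $\frac12$. When the first instance is the positive one, adjustment turns one error into two.

**General counts can determine individual labels.** Let one instance contribute $0$ or $2$ with equal probability. Let another contribute $-1,0,1$ with probabilities $\gamma,1-2\gamma,\gamma$, and let $b=1$. Then $s=q$, but parity forces the second contribution to be $\pm1$. The log-loss regret is $\log(1/(2\gamma))$, so Theorem 2(b) does not extend to general counts. Any even number of further instances of the first kind can be added, with $b$ increased by that number. The forced label persists, which is why the batch in Theorem 5(b) has to be random.

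## 5 Conclusion

Multiplicative adjustment reproduces exact conditioning on known counts, up to a total error independent of the size of the test set. Under prior probability shift, covariate shift and their combinations, it is nearly optimal for every bounded loss, and no other size-free procedure has this property. For class counts the worst-case regret has order exactly $k^2$. For general counts we have not closed the gap between the lower bound of order $G$ and the upper bound of order $M^2G^4$. Our results also assume exact counts and conditionally independent labels, and it would be useful to relax both assumptions.

---

# Supplemental Material

## A Introduction

Section B fixes notation, and Section C proves the theorems in order, each after the lemmas it needs. Several ingredients are classical. Lemma 1(a) is the standard description of an I-projection [6], and Lemma 2 is a form of the Rayleigh inequality for stable polynomials [2, 3]. The proof of Theorem 5 combines duplicated variables [11], a scaling argument like those for Gaussian measures on lattices [1], switchings [21], and repeated recombination of independent copies [22]. We prove each step in the form needed here.

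## B Definitions

A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. A partial derivative of a stable polynomial is stable or identically zero; see [2].

For probability vectors $P,P'$, the squared Hellinger distance is $H^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. The distance $H$ is a metric, and $\mathrm{TV}\le H$. Its square is at most $\min\{2,\chi^2(P\|P')\}$, is jointly convex, is subadditive over products, and does not increase when the same map is applied to both laws.

We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and we put $K=MG$.

## C Theorems and Lemmas with Proofs

### C.1 Known Class Distribution

The first lemma holds for arbitrary counts.

**Lemma 1.** *(a) The matrix $s=\alpha_*(q,b)$ exists and is unique. If the labels are drawn independently from $s$ in place of $q$, then $S=b$ still has positive probability, and the law of the labels given $S=b$ is unchanged.*

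*(b) We have $\|\alpha_*(p,b)-s\|_1\le n\eta$.*

*(c) For a proper loss with values in $[0,1]$ and any probability predictions $a$, we have $\mathrm{Reg}_\ell(a)\le\|m-a\|_1$.*

*Proof.* (a) Call a matrix in $Q_b$ feasible if it vanishes wherever $q$ does. The feasible set is compact and convex. It contains the one-hot matrix of every labelling with total $b$ and positive probability. The objective is continuous and strictly convex on this set, so it has a unique minimiser.

If $s$ vanished at an entry where some feasible matrix does not, the derivative of the objective towards that matrix would be $-\infty$. So the support $\Omega$ of $s$ is the union of the supports of all feasible matrices. Lagrange multipliers then give $s_{ij}=q_{ij}\exp(u_i+\langle\theta,z_{ij}\rangle)$ on $\Omega$. Consequently, passing from $q$ to $s$ multiplies the probability of every labelling with total $b$ by the same factor $\exp(\sum_iu_i+\langle\theta,b\rangle)$.

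(b) Let $a=\alpha_*(p,b)$, which also has support $\Omega$. Take any $\xi$ as in Definition 2. On $\Omega$, the quantity $\log(s_{ij}/a_{ij})-\xi_{ij}$ has the form $u_i+\langle\theta,z_{ij}\rangle$. Such terms have equal sums against $s$ and $a$, since both lie in $Q_b$. Pinsker's inequality, applied in both directions, gives
$$\sum_i\|s_i-a_i\|_1^2\le\sum_{\Omega}(s_{ij}-a_{ij})\log\frac{s_{ij}}{a_{ij}}=\sum_\Omega(s_{ij}-a_{ij})\xi_{ij}\le\sum_i\|s_i-a_i\|_1\max_j|\xi_{ij}|.$$
By Cauchy–Schwarz, $\sum_i\|s_i-a_i\|_1^2\le\sum_i\max_j\xi_{ij}^2$. A second application of Cauchy–Schwarz and the infimum over $\xi$ prove the claim.

(c) Put $f_{ij}=\ell(a_i,j)-\ell(m_i,j)\in[-1,1]$. Properness gives $\sum_ja_{ij}f_{ij}\le0$. Hence $\mathrm{Reg}_\ell(a)\le\sum_{i,j}(m_{ij}-a_{ij})f_{ij}\le\|m-a\|_1$. ∎

**Lemma 2.** *Let $P$ be the law of the vector of class counts of finitely many independent labels. For every $\gamma\in\mathbb Z^k$ and all classes $j,h,l$,*
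$$P(\gamma+2e_j)\,P(\gamma+e_h+e_l)\le P(\gamma+e_j+e_h)\,P(\gamma+e_j+e_l).$$

*Proof.* Equality holds if $j\in\{h,l\}$. Otherwise we may assume that the left side is positive. Then $\gamma\ge0$, and the number of labels is $\|\gamma\|_1+2$.

The generating polynomial $\sum_cP(c)x^c$ is a product of nonzero linear forms with nonnegative coefficients, so it is homogeneous and stable. Differentiate it $\gamma_{j'}$ times in $x_{j'}$ for every $j'\ne j$, and call the result $f$. Put $C=\prod_{j'\ne j}\gamma_{j'}!$. At the point $x=e_j$ we have
$$f=C\,P(\gamma+2e_j),\qquad\partial_hf=C(\gamma_h+1)P(\gamma+e_j+e_h),$$
$$\partial_h\partial_lf=C(\gamma_h+1)(\gamma_l+1+\mathbf 1_{h=l})P(\gamma+e_h+e_l),$$
and the analogous formula for $\partial_lf$. In particular $f(e_j)>0$, so $f$ is stable. It suffices to show that $f\,\partial_h\partial_lf\le\partial_hf\,\partial_lf$ at $e_j$.

Let $F=-\partial_hf/f$. When all variables have positive imaginary part, $F=-\sum_\zeta(x_h-\zeta)^{-1}$, where the roots $\zeta$ in the variable $x_h$ satisfy $\operatorname{Im}\zeta\le0$. Thus $\operatorname{Im}F\ge0$ there. By continuity, the same holds at $e_j+\sqrt{-1}\,\tau e_l$ for small $\tau>0$. Since $F$ is a real rational function that is regular at $e_j$, it follows that $\partial_lF(e_j)\ge0$. This is the required inequality. ∎

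**Proof of Theorem 1.** Let $P$ be the law of the class counts, and let $P_i$ be their law when instance $i$ is omitted. Lemma 2 for $P_i$, with $\gamma=b-e_j-e_h-e_l$, reads
$$P_i(b+e_j-e_h-e_l)\,P_i(b-e_j)\le P_i(b-e_l)\,P_i(b-e_h).$$
Multiplying by $q_{il}$ and summing over $l$ gives
$$P(b+e_j-e_h)\,P_i(b-e_j)\le P(b)\,P_i(b-e_h).$$
Set $u_i=P_i(b-e_h)$ and $w_j=1/P(b+e_j-e_h)$. These are finite and positive, because $q$ is positive and $b_h\ge1$. Then
$$m_{ij}=\frac{q_{ij}P_i(b-e_j)}{P(b)}\le u_iq_{ij}w_j=\mathbb P(Y_i=j\mid S=b+e_j-e_h).$$
Summing the right side over $i$ gives coordinate $j$ of $b+e_j-e_h$. ∎

**Proof of Theorem 2.** By Lemma 1(a) we may take $q=s$. Classes with $b_j=0$ have zero columns in $s$ and $m$ and can be deleted; there are none in part (c). We may also assume that $s$ is positive. Indeed, replacing each row by $(1-\tau)s_i+\tau\pi$ keeps $s$ adjusted. As $\tau\to0$, the exact posteriors converge because $\mathbb P(S=b)>0$. All three claims pass to the limit, (b) by lower semicontinuity.

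Fix $h$ and take $t_{ij}=u_is_{ij}w_j$ from Theorem 1. Number the classes so that $w_1\ge\dots\ge w_k$. Since $t\ge m$, every row of $t$ sums to at least $1$.

(a) Let $D_{il}=\sum_{j\le l}(t_{ij}-s_{ij})$. Along a row, $t_{ij}-s_{ij}=s_{ij}(u_iw_j-1)$ changes sign at most once, from positive to negative. Also $D_{ik}\ge0$. Hence all $D_{il}$ are nonnegative, and
$$\tfrac12\|m_i-s_i\|_1=\sum_j(m_{ij}-s_{ij})_+\le\sum_j(t_{ij}-s_{ij})_+=\max_lD_{il}\le\sum_{l=1}^kD_{il}.$$
The column sums of $t$ give $\sum_iD_{il}\le l$ for $l<k$, and $\sum_iD_{ik}=k-1$. So $\frac12\|m-s\|_1\le k(k-1)/2+(k-1)$, as claimed.

(b) The matrices $m$ and $s$ have the same row and column sums, and $\log(t_{ij}/s_{ij})=\log u_i+\log w_j$. Therefore
$$\sum_{i,j}m_{ij}\log\frac{m_{ij}}{s_{ij}}\le\sum_{i,j}m_{ij}\log\frac{t_{ij}}{s_{ij}}=\sum_{i,j}s_{ij}\log\frac{t_{ij}}{s_{ij}}\le\sum_{i,j}(t_{ij}-s_{ij})=k-1.$$

(c) For $l<k$, let $J=\{1,\dots,l\}$ and $\gamma_l=1-w_{l+1}/w_l$. The weights are at least $w_l$ on $J$ and at most $(1-\gamma_l)w_l$ outside it. Hence
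$$\sum_{j\in J}t_{ij}\ge\frac{\sum_{j\in J}t_{ij}}{\sum_jt_{ij}}\ge\frac{s_{iJ}}{1-\gamma_l(1-s_{iJ})}\ge s_{iJ}+\gamma_ls_{iJ}(1-s_{iJ}).$$
Summing over $i$ gives $\gamma_l\sigma^2\le l$. Thus $w_k/w_1=\prod_l(1-\gamma_l)\ge1-\kappa$.

Column $h$ of $t$ dominates column $h$ of $m$ and has the same sum, so these columns are equal. It follows that
$$\frac{m_{ih}}{s_{ih}}=u_iw_h\ge(1-\kappa)u_iw_j\ge(1-\kappa)\frac{m_{ij}}{s_{ij}}.$$
Since $h$ was arbitrary, the inequality between the outer terms holds for all $h$ and $j$. Averaging over $j$ with weights $s_{ij}$ gives the lower bound. Averaging over $h$ with weights $s_{ih}$ gives the upper bound. ∎

**Proof of Theorem 3.** The first claim follows from Lemma 1(b,c), Theorem 2(a) and the triangle inequality. If $\eta=0$, then $\alpha_*(p,b)=s$, and the log-loss regret is the sum in Theorem 2(b). The Brier regret is $\|m-s\|_2^2$. Since $m_i-s_i$ sums to zero, Pinsker's inequality gives
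$$\|m_i-s_i\|_2^2\le\tfrac12\|m_i-s_i\|_1^2\le\mathrm{KL}(m_i\,\|\,s_i).$$
Summing over $i$ and applying Theorem 2(b) completes the proof. ∎

**Proof of Theorem 4.** Both $\beta$ and $\alpha_*$ are size-free, so their outputs on the repeated dataset are at Euclidean distance $D\sqrt R$. By Theorem 3, the output of $\alpha_*$ is within $\sqrt{k-1}$ of the exact posterior. Brier regret is the squared Euclidean distance to the exact posterior, so the triangle inequality gives the claim. ∎

### C.2 Arbitrary Counts

By Lemma 1(a) we again take $q=s$. Put $Z_i=z_{iY_i}$. Given $Z=(Z_1,\dots,Z_n)$, the labels are independent, and the law of $Y_i$ depends only on $Z_i$. Conditioning on $S=b$ does not change these laws. It therefore suffices to prove the distance bounds of Theorem 5 for the variables $Z_i$.

From now on, $s_i$ denotes the law of $Z_i$, $\mu$ the law of $Z$ given $S=b$, and $m_i$ the marginal law of $Z_i$ under $\mu$. Expectations and variances refer to $\mu$. Since $s$ is adjusted,
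$$\sum_{i,x}s_i(x)\,x=b=\sum_{i,x}m_i(x)\,x.\tag{1}$$

**Lemma 3.** *Every $x\in\mathbb R_{\ge0}^{\mathcal D}$ with $\sum_vx_vv=0$ is a nonnegative combination of at most $|\operatorname{supp}x|$ circuits.*

*Proof.* If $x\ne0$, choose a nonzero nonnegative solution $g$ of the same equation with minimal support inside $\operatorname{supp}x$. Every real solution supported on $\operatorname{supp}g$ is proportional to $g$. Otherwise, adding a suitable multiple of it to $g$ would give a nonzero nonnegative solution with smaller support. So the support is minimally dependent, and $g$ is a multiple of a circuit, because the equation has integer coefficients. Subtract from $x$ the largest multiple of $g$ that leaves it nonnegative. This shrinks the support, and we conclude by induction. ∎

Let $Z,Z'$ be independent with law $\mu$. We call the unordered sets $\{Z_i,Z_i'\}$ *the pairs*. Fix a set $\mathcal D^+\subset\mathcal D$ containing exactly one of $v$ and $-v$ for each $v\in\mathcal D$. Whenever $Z_i\ne Z_i'$, write
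$$Z_i-Z_i'=\varepsilon_iv_i,\qquad\varepsilon_i\in\{-1,1\},\quad v_i\in\mathcal D^+.$$
The pairs determine the $v_i$. For $v\in\mathcal D^+$, put
$$I_v=\{i:v_i=v\},\qquad n_v=|I_v|,\qquad T_v=\sum_{i\in I_v}\varepsilon_i,\qquad\Psi(T)=\sum_{v\in\mathcal D^+}\frac{T_v^2}{n_v+1}.$$

**Lemma 4.** *Given the pairs, $\varepsilon$ is uniform on the solutions of $\sum_i\varepsilon_iv_i=0$, and*
$$\mathbb E\big[e^{\Psi(T)/4}\mid\text{pairs}\big]\le e^{9K/4}.$$

*Proof.* The pairs determine $\prod_is_i(Z_i)s_i(Z_i')$ and $\sum_i(Z_i+Z_i')=2b$. Both copies have total $b$ exactly when $\sum_i\varepsilon_iv_i=0$. This proves the first claim. It follows that the law of $T$ is proportional to
$$\omega(T)=\prod_v\binom{n_v}{(n_v+T_v)/2}$$
on the set $\mathcal T$ of integer vectors with $\sum_vT_vv=0$, $|T_v|\le n_v$ and $T_v\equiv n_v\pmod2$.

We construct a map $T\mapsto T'$ on $\mathcal T$ that approximately halves $T$. For $v\in\mathcal D^+$ put $x_v=(T_v)_+$ and $x_{-v}=(T_v)_-$. By Lemma 3, $x=\sum_g\lambda_gg$ with at most $M/2$ circuits. Define
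$$x'=x-2\sum_g\lfloor\lambda_g/4\rfloor g,\qquad T_v'=x_v'-x_{-v}'.$$
Then $x/2\le x'\le x$ and $T'\in\mathcal T$. The vector $x'-x/2$ is a combination of the same circuits with coefficients in $[0,2)$, so $\|T'-T/2\|_1\le K$. Using $|T_v|\le n_v$, we obtain
$$\Psi(T)-\Psi(T')\ge\sum_v\frac{(|T_v|-|T_v'|)\,|T_v|}{n_v+1}\ge\frac{\Psi(T)}2-K.\tag{2}$$

For $0\le t\le N-2$ with $t\equiv N\pmod2$, the inequality $(1-y)/(1+y)\le e^{-2y}$ at $y=(t+1)/(N+1)$ gives
$$\frac{\binom N{(N+t+2)/2}}{\binom N{(N+t)/2}}=\frac{N-t}{N+t+2}\le\exp\Big(-\frac{(t+2)^2-t^2}{2(N+1)}\Big).$$
Applying this repeatedly in each coordinate gives $\omega(T)\le\omega(T')e^{-(\Psi(T)-\Psi(T'))/2}$. By (2),
$$\omega(T)e^{\Psi(T)/4}\le e^{K/2}\omega(T').$$

Finally, $T-2T'$ is a vector in $\mathbb Z^{M/2}$ with $\ell_1$ norm at most $2K$. The number of such vectors is at most $\sum_{y\in\mathbb Z^{M/2}}2^{2K-\|y\|_1}=4^K3^{M/2}$, which therefore bounds the number of preimages of any $T'$. Summing over $T$ bounds the expectation by $e^{K/2}4^K3^{M/2}$. This is at most $e^{9K/4}$, since $M/2\le K/4$. ∎

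The next lemma shows that conditioning cannot create large correlations.

**Lemma 5.** *Let $\Gamma=18K$. For any real functions $f_i$, the sum $F=\sum_if_i(Z_i)$ satisfies*
$$\operatorname{Var}F\le\Gamma\sum_i\operatorname{Var}f_i(Z_i).$$
*In particular, $\operatorname{Var}F\le\Gamma\,\mathbb EF$ if all $f_i$ take values in $[0,1]$.*

*Proof.* We have $F(Z)-F(Z')=\sum_i\varepsilon_ic_i$, with numbers $c_i$ determined by the pairs. For nonempty $I_v$, let $\bar c_v$ be their mean on $I_v$.

Given the pairs and $T$, signs in different sets $I_v$ are independent, and within each set they are exchangeable with sum $T_v$. The sum $\sum_{i\in I_v}\varepsilon_ic_i$ then has mean $T_v\bar c_v$. Its variance is zero if $n_v=1$. Otherwise its variance is $(1-\rho)\sum_{i\in I_v}(c_i-\bar c_v)^2$, where $\rho\ge-1$ is the conditional mean of $\varepsilon_i\varepsilon_{i'}$ for distinct $i,i'\in I_v$. By Cauchy–Schwarz and $n_v+1\le2n_v$,
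$$\mathbb E\Big[\Big(\sum_i\varepsilon_ic_i\Big)^2\Bigm|\text{pairs},T\Big]\le2\Psi(T)\sum_vn_v\bar c_v^2+2\sum_v\sum_{i\in I_v}(c_i-\bar c_v)^2.$$
Lemma 4 and Jensen's inequality give $\mathbb E[\Psi(T)\mid\text{pairs}]\le9K$. Averaging over $T$ thus gives the bound $18K\sum_ic_i^2$. Now average over the pairs, using $\mathbb E(F(Z)-F(Z'))^2=2\operatorname{Var}F$ and $\mathbb E\sum_ic_i^2=2\sum_i\operatorname{Var}f_i(Z_i)$. ∎

We next describe $m-s$ as a flow. For each $i$, choose $\varphi_i(x,x')\ge0$ with
$$\sum_{x'}\varphi_i(x,x')=(m_i(x)-s_i(x))_+,\qquad\sum_x\varphi_i(x,x')=(s_i(x')-m_i(x'))_+.$$
This is possible because the two right sides have the same total. For $v\in\mathcal D$, put $L_v=\sum_{i,x}\varphi_i(x,x+v)$. By construction and by (1),
$$\sum_vL_v=\tfrac12\|m-s\|_1,\qquad\sum_vL_vv=0.\tag{3}$$

Changing several contributions along a circuit preserves their total. If the flow were large along a whole circuit, such changes would carry more weight than their reversals, although the two weights must balance. This is the idea of the next proof.

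**Lemma 6.** *Let $\Lambda=10G^2\Gamma$. The support of every circuit contains a vector $v$ with $L_v<\Lambda$.*

*Proof.* Suppose not. List the vectors of the circuit with multiplicity as $v_1,\dots,v_r$. Then $2\le r\le G$, $\sum_lv_l=0$, and $L_{v_l}\ge\Lambda$ for every $l$.

*Step 1: weights for single moves.* Fix $l$ and write $v=v_l$. For each $(i,x)$ with $\varphi=\varphi_i(x,x+v)>0$, put
$$h=\min\{m_i(x),s_i(x+v)\},\qquad u_l(i,x)=\frac h{m_i(x)},\qquad w_l(i,x+v)=\frac h{s_i(x+v)}\cdot\frac{s_i(x)}{m_i(x)}.$$
Set all other values of $u_l$ and $w_l$ to zero. We have $h\ge\varphi$. All weights lie in $[0,1]$, because $s_i(x)<m_i(x)$ when $\varphi>0$. They satisfy
$$s_i(x)\,u_l(i,x)=s_i(x+v)\,w_l(i,x+v).\tag{4}$$

Let $U_l=\sum_iu_l(i,Z_i)$ and $W_l=\sum_iw_l(i,Z_i)$. In the following sums, $(i,x)$ ranges over the positions with $\varphi>0$. First, $A_l:=\mathbb EU_l=\sum h\ge\Lambda$. Second,
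$$\mathbb EW_l=\sum h\,\frac{s_i(x)}{m_i(x)}\,\frac{m_i(x+v)}{s_i(x+v)}\le\sum h\Big(1-\frac\varphi{m_i(x)}\Big)\Big(1-\frac\varphi{s_i(x+v)}\Big)\le\sum(h-\varphi)\le A_l-\Lambda.$$
By Lemma 5, both $U_l$ and $W_l$ have variance at most $\Gamma A_l$.

*Step 2: switching along the circuit.* We claim that
$$\mathbb E\prod_{l=1}^r\frac{(U_l-r)_+}{W_l+r}\le1.\tag{5}$$
Take a configuration $x$ with $\mu(x)>0$, and distinct indices $\mathbf i=(i_1,\dots,i_r)$ with $\prod_lu_l(i_l,x_{i_l})>0$. Form $x'$ by adding $v_l$ to coordinate $i_l$ for each $l$. Its total is again $b$, so (4) gives
$$\mu(x)\prod_lu_l(i_l,x_{i_l})=\mu(x')\prod_lw_l(i_l,x'_{i_l}).$$
Only $r$ coordinates have changed, so $0<W_l(x')\le W_l(x)+r$. The map $(x,\mathbf i)\mapsto(x',\mathbf i)$ is injective.

Summing over one index at a time, with at most $r-1$ excluded values, shows that $\sum_{\mathbf i}\prod_lu_l(i_l,x_{i_l})\ge\prod_l(U_l(x)-r)_+$. The left side of (5) is therefore at most
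$$\sum_{x'}\mu(x')\sum_{\mathbf i}\prod_l\frac{w_l(i_l,x'_{i_l})}{W_l(x')}\le1,$$
where $x'$ ranges over the configurations with all $W_l(x')>0$.

*Step 3: the contradiction.* Define the centred variables
$$y_l=\frac{U_l-A_l}{A_l-r},\qquad y_{r+l}=\frac{\mathbb EW_l-W_l}{A_l-\Lambda/2}.$$
Since $A_l\ge\Lambda\ge2r$, both denominators are at least $A_l/2$, so both variances are at most $4\Gamma/A_l$. Step 1 gives $0<W_l+r\le(A_l-\Lambda/2)(1-y_{r+l})$. As $1/(1-y)\ge(1+y)_+$ for $y<1$,
$$\frac{(U_l-r)_+}{W_l+r}\ge\frac{A_l-r}{A_l-\Lambda/2}\,(1+y_l)_+(1+y_{r+l})_+.$$

Put $\tau=\sum_l1/A_l$, $c_1=\Lambda/2-r$ and $c_2=4r\Gamma$. The product of the deterministic factors above is at least $\prod_l(1+c_1/A_l)\ge1+c_1\tau$. For any real numbers $y_1,\dots,y_{2r}$,
$$\prod_{l=1}^{2r}(1+y_l)_+\ge\Big(1+\sum_l(y_l)_+\Big)\Big(1-\sum_l(y_l)_-\Big)\ge1+\sum_ly_l-\frac r2\sum_ly_l^2.$$
The expectation of the last expression is at least $1-c_2\tau$. Hence (5) implies
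$$1\ge(1+c_1\tau)(1-c_2\tau)=1+\tau\big(c_1(1-c_2\tau)-c_2\big).$$
But $0<\tau\le r/\Lambda$, so $c_2\tau\le0.4$. Also $c_1\ge4G^2\Gamma\ge2c_2$. The right side is thus greater than $1$, a contradiction. ∎

The last lemma shows that the contributions in a random batch are nearly independent under $\mu$.

**Lemma 7.** *If $B$ contains each instance independently with probability $\delta$, then*
$$\mathbb E_B\ \mathrm{TV}\Big(\mu_B,\bigotimes_{i\in B}m_i\Big)\le180K\delta.$$

*Proof.* For a random sign vector $\varepsilon$, define
$$\Phi(\delta)=\sum_J\delta^{|J|}\Big(\mathbb E\prod_{i\in J}\varepsilon_i\Big)^2,$$
where $J$ ranges over all subsets of its coordinates. By Parseval's identity, $\Phi(\delta)-1$ is the average over $B$ of the $\chi^2$ divergence of the signs in $B$ from independent fair signs.

*Step 1: signs with a fixed sum.* Let $\varepsilon$ be uniform on the vectors of $N\ge1$ signs with sum $T$, and put $\beta=T/N$. These are independent signs with mean $\beta$, conditioned on their sum.

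Let $P_a$ be the binomial law with $a$ trials and success probability $(1+\beta)/2$, and let $P_a^*$ be its largest probability. The identity
$$(j+1)P_a(j+1)+(a-j)P_a(j)=aP_{a-1}(j)$$
gives $aP_{a-1}^*\le(a+1)P_a^*$. The conditioning event has probability $P_N^*$, because the integer mean of a binomial law is a mode. So any $r$ specified signs take the values $y_1,\dots,y_r$ with probability
$$P(y)\le\frac{P^*_{N-r}}{P_N^*}\prod_i\frac{1+\beta y_i}2\le\frac{N+1}{N-r+1}\prod_i\frac{1+\beta y_i}2.$$
The $N$ numbers $1+\beta\varepsilon_i$ are nonnegative with average $1+\beta^2$. Maclaurin's inequality therefore gives
$$2^r\sum_yP(y)^2\le\frac{N+1}{N-r+1}\,\mathbb E\prod_{i=1}^r(1+\beta\varepsilon_i)\le\frac{N+1}{N-r+1}(1+\beta^2)^r.$$
Average over the binomial number $r$ of selected signs, using $\binom Nr\frac{N+1}{N-r+1}=\binom{N+1}r$. For $\delta<1$ we obtain
$$\Phi(\delta)\le\frac{(1+\delta\beta^2)^{N+1}}{1-\delta}\le\frac1{1-\delta}\exp\Big(\frac{4\delta T^2}{N+1}\Big).\tag{6}$$

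*Step 2: the signs of two copies.* Now fix the pairs, and let $\Phi$ refer to the signs of Lemma 4. Condition on $T$, apply Jensen's inequality to each square, and use (6) in each nonempty $I_v$. For $\delta\le1/16$, Lemma 4 and another application of Jensen's inequality give
$$\Phi(\delta)\le(1-\delta)^{-M/2}\,\mathbb E\big[e^{4\delta\Psi(T)}\mid\text{pairs}\big]\le e^{\delta M}\big(e^{9K/4}\big)^{16\delta}\le e^{37K\delta}.$$
Thus $\Phi(\delta_1)\le e$ for $\delta_1=1/(37K)$. The law of $\varepsilon$ is invariant under $\varepsilon\mapsto-\varepsilon$, so the polynomial $\Phi$ has no linear term. Its coefficients are nonnegative, and hence $\Phi(\delta)-1\le(e-1)(\delta/\delta_1)^2$ for $\delta\le\delta_1$. Since $H^2\le\min\{2,\chi^2\}$, the average squared Hellinger distance of the signs in $B$ from fair signs is at most $2(37K\delta)^2$, for every $\delta\in[0,1]$.

*Step 3: recombination.* Take $2^l$ independent samples from $\mu$, and let each coordinate be read from one of them, chosen uniformly and independently. Call the resulting law $\mu^{(l)}$. Then $\mu^{(0)}=\mu$, and $\mu^{(l)}\to\bigotimes_im_i$ as $l\to\infty$.

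The law $\mu^{(1)}$ arises by keeping the pairs and replacing $\varepsilon$ with independent fair signs. Step 2 therefore gives, for every inclusion probability $\delta$,
$$\mathbb E_BH^2\big(\mu_B,\mu_B^{(1)}\big)\le2(37K\delta)^2.\tag{7}$$

Assign each coordinate independently and uniformly to one of $2^l$ blocks $C$. The laws $\mu^{(l)}_B$ and $\mu^{(l+1)}_B$ are the averages, over this assignment, of $\bigotimes_C\mu_{B\cap C}$ and $\bigotimes_C\mu^{(1)}_{B\cap C}$ respectively. Each set $B\cap C$ contains instances independently with probability $2^{-l}\delta$. Convexity, subadditivity and (7) give
$$\mathbb E_BH^2\big(\mu_B^{(l)},\mu_B^{(l+1)}\big)\le2^l\cdot2\,(37K2^{-l}\delta)^2.$$
By the triangle inequality and Cauchy–Schwarz,
$$\mathbb E_BH\Big(\mu_B,\bigotimes_{i\in B}m_i\Big)\le37\sqrt2\,K\delta\sum_{l\ge0}2^{-l/2}\le180K\delta.$$
The claim follows from $\mathrm{TV}\le H$. ∎

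**Proof of Theorem 5.** (a) By (3) and Lemma 3, the vector $L=(L_v)$ equals $\sum_g\lambda_gg$ with at most $M$ circuits. By Lemma 6, each of these circuits has a vector $v$ with $g_v\ge1$ and $L_v<\Lambda$. Hence $\lambda_g<\Lambda$, and
$$\|m-s\|_1=2\sum_vL_v\le2MG\Lambda=360M^2G^4.$$
The regret bound follows from Lemma 1(b,c).

(b) Total variation is subadditive over products, so
$$\mathbb E_B\,\mathrm{TV}\Big(\bigotimes_{i\in B}m_i,\bigotimes_{i\in B}s_i\Big)\le\frac\delta2\|m-s\|_1\le180M^2G^4\delta.$$
Adding the bound of Lemma 7 gives $180(MG+M^2G^4)\delta$. This is at most $200M^2G^4\delta$, because $M,G\ge2$. ∎
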